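# A Short Existence Proof for a Variational Problem Governed by a Differential Inclusion in a Separable Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an integrably bounded, convex-valued differential inclusion that is measurable in time and weakly upper hemi-continuous in the state. One elementary lemma gives both Maruyama's theorem on its solutions, at full strength, and a corrected form of his theorem on optimal solutions. A correction is unavoidable: as printed, the latter theorem fails in every infinite-dimensional space of this class. We keep its measurability, convexity and lower compactness hypotheses, and require the integrand to be sequentially lower semi-continuous on admissible pairs for the weak topology in both state and velocity.

## 1 Introduction

Throughout, $\mathcal X$ is a real separable reflexive Banach space with dual $\mathcal X'$. We write $\mathcal X_s$ and $\mathcal X_w$ for $\mathcal X$ with its strong and weak topologies, and $\rightharpoonup$ for weak convergence. Fix $1<p<\infty$, a correspondence $\Gamma:[0,T]\times\mathcal X\twoheadrightarrow\mathcal X$ and a function $u:[0,T]\times\mathcal X\times\mathcal X\to(-\infty,+\infty]$. For $a\in\mathcal X$, let $\Delta(a)$ consist of those $x\in\mathcal W^{1,p}=\mathcal W^{1,p}([0,T],\mathcal X)$ for which

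$$(*)\qquad \dot x(t)\in\Gamma(t,x(t))\ \text{ a.e.},\qquad x(0)=a.$$

The associated variational problem is

$$(\sharp)\qquad \text{Minimize}_{x\in\Delta(a)}\ J(x)=\int_0^T u(t,x(t),\dot x(t))\,dt,$$

where an integral is taken to be $+\infty$ if the positive part of its integrand is not integrable. Two questions arise:

(i) Is $\Delta(a)$ non-empty, and how does it depend on $a$?

(ii) Is the infimum in $(\sharp)$ attained?

Maruyama [12] (see also [13]) treats them separately. For (i), following Castaing and Valadier [6], he finds measurable selections of $\Gamma$ along arbitrary trajectories, proves a closed graph lemma in $\mathcal W^{1,p}$, and applies the Fan–Glicksberg fixed point theorem. For (ii), he quotes without proof a lower semi-continuity theorem modelled on Ioffe [11] and Castaing and Clauzure [4]. Both parts rest on a compactness theorem obtained from the Ascoli–Arzelà and Alaoglu theorems.

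The purpose of this paper is to answer both questions with one short lemma. Our Theorems 1 and 2 contain Theorems 1 and 2 of [12] in full. The answer to (ii), Theorem 4 of [12], **is false as printed**. It assumes that $u(t,\cdot,\cdot)$ is lower semi-continuous on $\mathcal X_w\times\mathcal X_s$, and Section 5 gives a finite, non-negative, norm-continuous integrand which satisfies all its hypotheses and has no minimizer. Our Theorem 3 changes this one hypothesis, to sequential lower semi-continuity on the graph of $\Gamma(t,\cdot)$ in $\mathcal X_w\times\mathcal X_w$. It yields the printed statement whenever $\Gamma(t,\cdot)$ maps bounded sets into strongly compact sets. For constant $\Gamma$, we show that the printed statement holds in no other case.

The ingredients of the proof are classical. The use of Mazur's theorem for lower closure goes back to Berkovitz [3] and Cesari [7]; see Papageorgiou [14] for closure results in Banach spaces. Euler polygons are a standard tool for inclusions (Filippov [9]), and so is the absorption of a constraint into the integrand. The pointwise inequality (2) below is a form of Giner [10, Lemma 2.11].

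The simplification comes from using the pointwise bound on the velocities in (ii) as well as in (i). General lower semi-continuity theorems in Banach spaces cover sequences without such a bound. Their proofs use seminormality (Balder [1]), Young measures ([5, Theorem 8.1.6]) or duality of integral functionals ([10], which also surveys these methods). With the bound, it suffices to compare the integrand with an affine function at each fixed time. This comparison needs no measurability of the integrand, so it also applies to the indicator of the graph of $\Gamma$ and shows that limits of Euler polygons solve $(*)$. We thus use no fixed point theorem, no selection along a non-constant trajectory and no quoted theorem on integral functionals. The textbook facts we rely on are stated in the Appendix.

## 2 A Compactness Theorem in $\mathcal W^{1,p}([0,T],\mathcal X)$

In this section only, $p=1$ is allowed.

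**THEOREM 1.** Let $1\le p<\infty$, and let $\{x_n\}$ be a sequence in $\mathcal W^{1,p}$ such that

(i) $\{x_n(0)\}$ is bounded, and

(ii) $\|\dot x_n(t)\|\le\psi(t)$ a.e., for some $\psi\in\mathcal L^p([0,T],(0,+\infty))$.

Then a subsequence $\{z_n\}$ converges weakly in $\mathcal W^{1,p}$ to some $x^*$, and

(a) $z_n\to x^*$ uniformly in $\mathcal X_w$ on $[0,T]$,

(b) $\dot z_n\rightharpoonup\dot x^*$ in $\mathcal L^p([0,T],\mathcal X)$.

**Proof.** Some subsequence satisfies $z_n(0)\rightharpoonup b$ in $\mathcal X$ and $\dot z_n\rightharpoonup v$ in $\mathcal L^p$. For $p>1$ this follows from reflexivity. For $p=1$, note that $\{\dot x_n/\sqrt\psi\}$ is bounded in the reflexive space $\mathcal L^2$, and that multiplication by $\sqrt\psi$ is a bounded operator from $\mathcal L^2$ to $\mathcal L^1$.

Put $x^*(t)=b+\int_0^tv(\tau)d\tau$. Then (b) holds. By Fact 1, $z_n\rightharpoonup x^*$ in $\mathcal W^{1,p}$, and hence $z_n(t)\rightharpoonup x^*(t)$ for every $t$. For each $\theta\in\mathcal X'$ the real functions $\langle\theta,z_n(\cdot)\rangle$ are equicontinuous by (ii), so their pointwise convergence is uniform. This is (a). □

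## 3 Differential Inclusions (1): Passage to the Limit

The hypotheses on $\Gamma$ are those of [12]. Let $\mathcal L$ be the Lebesgue σ-field of $[0,T]$, and let $\mathcal B$ be the Borel σ-field of $\mathcal X$. By separability, $\mathcal B$ is the same for the weak and the strong topology.

**Assumption 1.** Every $\Gamma(t,x)$ is non-empty, convex and weakly compact.

**Assumption 2.** For every $t$, the correspondence $\Gamma(t,\cdot):\mathcal X_w\twoheadrightarrow\mathcal X_w$ is upper hemi-continuous (u.h.c.). That is, $\{x\mid\Gamma(t,x)\subset V\}$ is weakly open whenever $V$ is.

**Assumption 3.** For every $x$, the graph of $\Gamma(\cdot,x)$ belongs to $\mathcal L\otimes\mathcal B$.

**Assumption 4.** There is $\psi\in\mathcal L^p([0,T],(0,+\infty))$ such that $\|v\|\le\psi(t)$ whenever $v\in\Gamma(t,x)$.

Both existence theorems rest on the following lemma. We write $r^-=\max\{-r,0\}$.

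**LEMMA 1.** Let $f:[0,T]\times\mathcal X\times\mathcal X\to(-\infty,+\infty]$. Suppose that, for a.e. $t$, the function $f(t,\cdot,\cdot)$ is sequentially lower semi-continuous on $\mathcal X_w\times\mathcal X_w$ and convex in its last argument. Let $\xi_n,\xi,v_n,v:[0,T]\to\mathcal X$ satisfy the following conditions:

(i) $\xi_n(t)\rightharpoonup\xi(t)$ and $\sup_n\|v_n(t)\|<+\infty$ for a.e. $t$;

(ii) $v_n\rightharpoonup v$ in $\mathcal L^p([0,T],\mathcal X)$;

(iii) the functions $r_n(t)=f(t,\xi_n(t),v_n(t))$ are measurable, $\{r_n^-\}$ is weakly relatively compact in $\mathcal L^1$, and $c=\liminf_n\int_0^Tr_n\,dt<+\infty$.

Then there exists $r\in\mathcal L^1([0,T],\mathbb R)$ such that

$$f(t,\xi(t),v(t))\le r(t)\ \text{ a.e.}\qquad\text{and}\qquad\int_0^Tr\,dt\le c.$$

**Proof.** The number $c$ is finite, since $\{r_n^-\}$ is bounded in $\mathcal L^1$. Passing to a subsequence, we may assume that every $r_n$ is integrable, that $\int r_n\to c$, and that $r_n^-\rightharpoonup\rho$ in $\mathcal L^1$. Mazur's theorem, applied to $(v_n,r_n^-)$ in $\mathcal L^p\times\mathcal L^1$, gives finite convex combinations

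$$(\bar v_k,\bar\rho_k,\bar r_k)=\sum_{n\ge k}\lambda_{kn}\,(v_n,r_n^-,r_n)$$

such that $\|\bar v_k-v\|_p+\|\bar\rho_k-\rho\|_1\le2^{-k}$. In particular,

$$\|\bar v_k(t)-v(t)\|\to0\quad\text{and}\quad\bar\rho_k(t)\to\rho(t)\quad\text{a.e.}\tag{1}$$

Put $r=\liminf_k\bar r_k$. The functions $\bar r_k+\bar\rho_k$ are non-negative. Hence $r+\rho\ge0$ a.e., and Fatou's lemma gives $\int(r+\rho)\le c+\int\rho$. So $r$ is integrable and $\int r\le c$.

Now fix a time $t$ at which (i), (1) and the hypotheses on $f$ hold, and at which all $r_n(t)$ are finite. Let $\ell$ be any continuous affine function on $\mathcal X$ with $\ell\le f(t,\xi(t),\cdot)$. We claim that

$$\liminf_n\,[\,r_n(t)-\ell(v_n(t))\,]\ge0.\tag{2}$$

Take a subsequence along which the bracket tends to its lower limit. Since $\{v_n(t)\}$ is bounded, it converges weakly to some $w$ along a further subsequence. By the lower semi-continuity of $f$, the lower limit is at least $f(t,\xi(t),w)-\ell(w)\ge0$. This proves (2).

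Since $\ell$ is affine,

$$\bar r_k(t)-\ell(\bar v_k(t))\ge\inf_{n\ge k}\,[\,r_n(t)-\ell(v_n(t))\,].$$

Letting $k\to\infty$ and using (1) and (2), we get $r(t)\ge\ell(v(t))$. The function $f(t,\xi(t),\cdot)$ is convex and strongly lower semi-continuous, so it is the supremum of all such $\ell$ (Fact 3). Therefore $r(t)\ge f(t,\xi(t),v(t))$. □

To apply the lemma to $(*)$, define

$$\delta(t,x,v)=\begin{cases}0&\text{if }v\in\Gamma(t,x),\\+\infty&\text{otherwise.}\end{cases}$$

**LEMMA 2.** Under Assumptions 1, 2 and 4, the following statements hold.

(a) For every $t$, the function $\delta(t,\cdot,\cdot)$ is sequentially lower semi-continuous on $\mathcal X_w\times\mathcal X_w$ and convex in its last argument.

(b) Let $x_n\in\mathcal W^{1,p}$ and $\xi_n:[0,T]\to\mathcal X$. Suppose that $\{x_n(0)\}$ is bounded and that, for a.e. $t$,

$$\dot x_n(t)\in\Gamma(t,\xi_n(t)),\qquad\|\xi_n(t)-x_n(t)\|\to0.$$

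Then a subsequence of $\{x_n\}$ converges weakly in $\mathcal W^{1,p}$ to some $x^*$ with $\dot x^*(t)\in\Gamma(t,x^*(t))$ a.e.

**Proof.** (a) Convexity follows from Assumption 1. Suppose $v\notin\Gamma(t,x)$. By the separation theorem there are $\theta\in\mathcal X'$ and $\alpha\in\mathbb R$ with $\theta<\alpha$ on $\Gamma(t,x)$ and $\langle\theta,v\rangle>\alpha$. By Assumption 2, these two inequalities persist in a weak neighborhood of $(x,v)$. So the graph of $\Gamma(t,\cdot)$ is weakly closed, which proves (a).

(b) Take the subsequence and the limit $x^*$ given by Theorem 1. Then $\xi_n(t)\rightharpoonup x^*(t)$ a.e. Apply Lemma 1 with $f=\delta$ and $v_n=\dot x_n$, so that $r_n=0$ a.e. It shows that $\delta(t,x^*(t),\dot x^*(t))$ is finite a.e. □

## 4 Differential Inclusions (2): The Solution Set

The next result is Theorem 2 of [12]. The convexity of $A$ assumed there is not needed.

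**THEOREM 2.** Let Assumptions 1–4 hold, and let $A\subset\mathcal X$ be non-empty and weakly compact. Then

(i) $\Delta(a)\ne\emptyset$ for every $a\in A$, and

(ii) $\Delta:A\twoheadrightarrow\mathcal W^{1,p}$ is compact-valued and u.h.c. for the weak topologies of $A$ and $\mathcal W^{1,p}$.

**Proof.** (i) Fix $n$, and put $t_j=jT/n$ and $x_n(0)=a$. Once $x_n(t_j)$ is defined for some $j<n$, Fact 4 gives a measurable selection $\sigma_j$ of $\Gamma(\cdot,x_n(t_j))$, and $\|\sigma_j\|\le\psi$. Set

$$x_n(t)=x_n(t_j)+\int_{t_j}^t\sigma_j(\tau)d\tau,\qquad\xi_n(t)=x_n(t_j)\qquad(t_j<t\le t_{j+1}),$$

and $\xi_n(0)=a$. Then $x_n\in\mathcal W^{1,p}$ and $\dot x_n(t)\in\Gamma(t,\xi_n(t))$ a.e. Moreover,

$$\sup_t\|\xi_n(t)-x_n(t)\|\le\max_j\int_{t_j}^{t_{j+1}}\psi(\tau)d\tau\to0\qquad(n\to\infty).$$

Lemma 2(b) now provides an element of $\Delta(a)$.

(ii) The evaluation $e(x)=x(0)$ is weakly continuous, and $A$ is bounded and weakly closed. So Lemma 2(b), with $\xi_n=x_n$, shows that $\Delta(A)=\bigcup_{a\in A}\Delta(a)$ is weakly sequentially compact. It is therefore weakly compact (Fact 2). The case $A=\{a\}$ shows that $\Delta$ is compact-valued.

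If $V\subset\mathcal W^{1,p}$ is weakly open, then

$$\{a\in A\mid\Delta(a)\not\subset V\}=e(\Delta(A)\setminus V)$$

is weakly compact, hence weakly closed. Thus $\Delta$ is u.h.c. □

## 5 The Variational Problem

**DEFINITION** ([11], [12]). The function $u$ has the **lower compactness property** if $\{u^-(\cdot,\varphi_n(\cdot),v_n(\cdot))\}$ is weakly relatively compact in $\mathcal L^1$ whenever

(a) the measurable functions $\varphi_n:[0,T]\to\mathcal X_w$ converge in measure,

(b) $\{v_n\}$ converges weakly in $\mathcal L^p([0,T],\mathcal X)$, and

(c) $\sup_n\int_0^Tu(t,\varphi_n(t),v_n(t))dt<+\infty$.

As in [12], we use this property only when the $\varphi_n$ take values in a fixed closed ball, whose weak topology is metrizable, and converge uniformly in $\mathcal X_w$.

**Assumption 5.** The function $u$ is $\mathcal L\otimes\mathcal B\otimes\mathcal B$-measurable, is convex in its last argument, and has the lower compactness property.

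Theorem 4 of [12] asserts that $(\sharp)$ has a solution under Assumptions 1–5 and the condition

$$(WS)\qquad u(t,\cdot,\cdot)\text{ is lower semi-continuous on }\mathcal X_w\times\mathcal X_s\text{ for every }t.$$

These hypotheses do not suffice. The trajectories $te_n$ used below are those of Cecconi's example, recalled in [12, Section 2].

**Counter-Example 1.** Let $\mathcal X=\ell^2$ with its standard basis $\{e_n\}$. Take $T=1$ and $a=0$, and let $\Gamma$ be constantly equal to the closed unit ball. Assumptions 1–4 hold. Let $K$ be the bounded injective operator with $Ke_n=e_n/n$, and put

$$u(t,x,v)=\max\{1,\|x\|^2\}+\max\{1,\|v\|^2\}-2\langle x,v\rangle+\|Kv\|^2.$$

This function is norm-continuous and convex in $v$, and $u\ge\|x-v\|^2\ge0$. So Assumption 5 holds.

To check $(WS)$, let a net $(x_\lambda,v_\lambda)$ in a sublevel set $\{u\le c\}$ converge to $(x,v)$ in $\mathcal X_w\times\mathcal X_s$. Then $\|x_\lambda\|\le\|v_\lambda\|+\sqrt c$ is eventually bounded, so $\langle x_\lambda,v_\lambda\rangle\to\langle x,v\rangle$. The other three terms of $u$ are lower semi-continuous on $\mathcal X_w\times\mathcal X_s$. Hence $u(t,x,v)\le c$.

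Every $x\in\Delta(0)$ satisfies $\|x(t)\|\le1$ for all $t$ and $\|\dot x(t)\|\le1$ a.e. Therefore

$$J(x)=2-\|x(1)\|^2+\int_0^1\|K\dot x(t)\|^2dt.$$

The integral is positive unless $x=0$, and $J(0)=2$. Thus $J>1$ on $\Delta(0)$. But $x_n(t)=te_n$ belongs to $\Delta(0)$ and has $J(x_n)=1+n^{-2}$. The infimum is $1$, and it is not attained.

**Remark.** Here $x_n\to0$ uniformly in $\mathcal X_w$ and $\dot x_n\rightharpoonup0$ in $\mathcal L^p$, yet $J(0)>\lim_nJ(x_n)$. So the step which fails in [12] is the quoted Theorem 3 there, when it is applied with the strong topology on the velocity. We make no claim against the original result of [4].

We replace $(WS)$ by the following condition, which concerns admissible pairs only.

**Assumption 6.** For a.e. $t$, if $y_n\rightharpoonup y$ and $w_n\rightharpoonup w$ in $\mathcal X$ with $w_n\in\Gamma(t,y_n)$, then

$$u(t,y,w)\le\liminf_nu(t,y_n,w_n).$$

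**THEOREM 3.** Under Assumptions 1–6, the problem $(\sharp)$ has a solution for every $a\in\mathcal X$.

**Proof.** By Theorem 2, $\Delta(a)\neq\emptyset$. Let $m=\inf_{\Delta(a)}J$. If $m=+\infty$, every element of $\Delta(a)$ is a solution.

Otherwise, choose $x_n\in\Delta(a)$ with $J(x_n)\to m$ and $\sup_nJ(x_n)<+\infty$. These functions take values in the ball of radius $\|a\|+\|\psi\|_1$. By Theorem 1, we may assume that $x_n\to x^*$ uniformly in $\mathcal X_w$ and $\dot x_n\rightharpoonup\dot x^*$ in $\mathcal L^p$. In particular, $x^*(0)=a$.

By Lemma 2(a) and Assumptions 5 and 6, the function $f=u+\delta$ has the convexity and lower semi-continuity required in Lemma 1. Take $\xi_n=x_n$ and $v_n=\dot x_n$ there. Then $r_n(t)=u(t,x_n(t),\dot x_n(t))$ a.e., so the lower compactness property gives condition (iii), with $c=m$. We obtain an integrable $r$ such that

$$u(t,x^*(t),\dot x^*(t))+\delta(t,x^*(t),\dot x^*(t))\le r(t)\ \text{ a.e.},\qquad\int_0^Tr\,dt\le m.$$

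Since $r$ is finite a.e., the term $\delta$ vanishes a.e. Hence $x^*\in\Delta(a)$ and $J(x^*)\le m$. □

**COROLLARY 1.** Under Assumptions 1–5, the problem $(\sharp)$ has a solution in each of the following cases.

(i) For a.e. $t$, the function $u(t,\cdot,\cdot)$ is sequentially lower semi-continuous on $\mathcal X_w\times\mathcal X_w$.

(ii) $(WS)$ holds and, for a.e. $t$, the correspondence $\Gamma(t,\cdot)$ maps bounded sets into strongly compact sets. The latter condition is automatic if $\dim\mathcal X<\infty$.

**Proof.** In case (i), Assumption 6 is immediate. In case (ii), the sequence $\{y_n\}$ in Assumption 6 is bounded. So the weakly convergent sequence $\{w_n\}$ lies in a strongly compact set and converges strongly, and $(WS)$ applies. □

For constant $\Gamma$, the compactness in (ii) cannot be relaxed.

**Counter-Example 2.** Let $\Gamma\equiv C$, where $C\subset\mathcal X$ is bounded, closed and convex but not strongly compact. Choose $\varepsilon>0$ and $c_n\in C$ with $\|c_n-c_k\|\ge\varepsilon$ for $n\ne k$. Put $u(0,\cdot,\cdot)=1$ and, for $t>0$,

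$$u(t,x,v)=\begin{cases}1/n&\text{if }(x,v)=(a+tc_n,\,c_n),\\+\infty&\text{if }(x,v)\text{ is not of this form.}\end{cases}$$

This is a positive Borel function. For $t>0$, the function $u(t,x,\cdot)$ is finite at one point at most, and so it is convex. Thus Assumption 5 holds. A strongly convergent net in $\{c_n\}$ is eventually constant, so the sublevel sets of $u(t,\cdot,\cdot)$ are closed in $\mathcal X_w\times\mathcal X_s$. Thus $(WS)$ holds too.

However, $J>0$ on $\Delta(a)$, while the trajectory $a+tc_n$ has cost $T/n$. Hence $(\sharp)$ has no solution.

Taking for $C$ the closed unit ball, and using Corollary 1(ii) for the converse, we conclude that the printed statement of [12, Theorem 4] holds in $\mathcal X$ if and only if $\dim\mathcal X<\infty$.

## Appendix: Standard Facts

Besides elementary measure theory and functional analysis, the proofs use only the following results. As before, $\mathcal X$ is separable and reflexive.

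**FACT 1** ([2], [8]). For $1\le p<\infty$, the map $x\mapsto(x(0),\dot x)$ is an isomorphism of $\mathcal W^{1,p}$ onto $\mathcal X\times\mathcal L^p([0,T],\mathcal X)$. Its inverse sends $(b,v)$ to the function $t\mapsto b+\int_0^tv(\tau)d\tau$. In particular, each evaluation $x\mapsto x(t)$ is bounded and linear. If $p>1$, then $\mathcal L^p([0,T],\mathcal X)$ is reflexive.

**FACT 2** (Eberlein–Šmulian; Mazur). A subset of a Banach space is weakly (relatively) compact if and only if it is weakly (relatively) sequentially compact. In particular, a bounded sequence in a reflexive space has a weakly convergent subsequence. If $y_n\rightharpoonup y$ in a Banach space, then for every $k$ the point $y$ lies in the norm closure of the convex hull of $\{y_n\mid n\ge k\}$.

**FACT 3** (Hahn–Banach). A convex, strongly lower semi-continuous function $g:\mathcal X\to(-\infty,+\infty]$ is the pointwise supremum of its continuous affine minorants. This includes the case $g\equiv+\infty$.

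**FACT 4** (von Neumann–Aumann; see [15]). A non-empty-valued correspondence $\Sigma:[0,T]\twoheadrightarrow\mathcal X$ whose graph belongs to $\mathcal L\otimes\mathcal B$ has an $(\mathcal L,\mathcal B)$-measurable selection. By separability, this selection is strongly measurable.
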